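# The Modified Secant Correction Can Slow Down the Dai–Yuan Method: Lower Bounds and Exact Rates under Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Sakaiwa (2005) added a truncated modified secant term with a weight $t_k$ to the Dai–Yuan conjugate gradient formula. They expected faster convergence and left the choice of $t_k$ open. We show that, with exact line searches, this term can destroy acceleration on separable convex functions of two variables. First, we give an explicit strongly convex function with condition number of order $\kappa$, and a box of starting points, for which the Dai–Yuan method reduces the gradient to $O(1/\kappa)$ within three iterations. The corrected method needs $\Theta(\kappa\log(1/\mathrm{tol}))$ iterations, however the weights are chosen in a fixed compact subinterval of $(0,\infty)$. Second, for a class of smooth convex functions whose infimum is not attained, we determine the exact asymptotic speed for every constant weight and every starting point off the valley floor. In this class no positive weight is asymptotically better than zero. In one example, every positive weight changes the error from order $k^{-2/3}$ to order $k^{-3/5}$.

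**Keywords:** Nonlinear programming, conjugate gradient method, modified secant condition, lower bound, rate of convergence

## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ be a smooth function with gradient $g$. A conjugate gradient method for minimizing $f$ starts from $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Dai and Yuan [2] took $\beta_{k+1}=\|g_{k+1}\|^2/d_k^Ty_k$ (the DY method). Yabe and Sakaiwa [9] replaced this by

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k+(t_k/\alpha_k)\max\{\theta_k,0\}},\qquad t_k\ge0, \tag{1.2}$$

where

$$\theta_k=6(f(x_k)-f(x_{k+1}))+3(g_k+g_{k+1})^Ts_k \tag{1.3}$$

comes from the modified secant condition of Zhang, Deng and Chen [10] and Zhang and Xu [11]. We call (1.1)–(1.3) the YS method. The DY method is the case $t_k\equiv0$.

Under the Wolfe conditions and standard assumptions, the YS method generates descent directions and satisfies $\liminf\|g_k\|=0$ [9]. Since $s_k^Ty_k+\theta_k$ estimates the curvature along $s_k$ more accurately than $s_k^Ty_k$ does, Yabe and Sakaiwa expected it to be faster than the DY method. They tuned a constant weight in $[0,100]$ for each test problem, asked for a theoretical choice, and suggested $t_k\to1$.

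Several negative results on other conjugate gradient methods are known. Crowder and Wolfe [1] and Powell [6] showed that a wrong initial direction can lead to merely linear convergence on a quadratic. Powell [7] showed that the Fletcher–Reeves method can be slow when consecutive gradients are nearly parallel. Worst-case limitations on strongly convex functions go back to Nemirovski and Yudin [5]. Das Gupta, Freund, Sun and Taylor [3] computed examples on which the Fletcher–Reeves and Polak–Ribière–Polyak methods do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [4] proved an $\Omega(\kappa\log(1/\mathrm{tol}))$ bound for exact minimization over the plane of $g_k$ and $s_{k-1}$. These results do not concern function value corrections. We know of no earlier lower bound for the loss that such a correction causes in a conjugate gradient method.

We prove two results of this kind, both for exact line searches.

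* **Theorem 3.3** gives an explicit problem that takes the DY method three iterations, while the YS method has the order of complexity of steepest descent. This holds for all weights in a fixed interval $[t_-,t_+]\subset(0,\infty)$, even if they are chosen with full knowledge of $f$. It also holds, down to any prescribed tolerance, for a real analytic objective.
* **Theorem 4.5** gives the exact asymptotic speed of both methods on a class of smooth separable convex functions without a minimizer. It covers constant weights, and weights of bounded variation with a positive limit. The relative size of the correction tends to zero, yet it can worsen the exponent of convergence.

Both results come from the truncation in (1.2). When the iterates zigzag across an asymmetric valley, $\theta_k$ alternates in sign. The truncation keeps only its positive values, which then act as friction. Consecutive gradients never form an acute angle in our examples, so this mechanism differs from that of [7].

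Section 2 reduces the iteration to a scalar recurrence. Section 3 proves the lower bound for strongly convex functions, Section 4 derives the asymptotic speed, and Section 5 compares the resulting rates.

## 2. Reduction to a Scalar Recurrence

All line searches below are exact. Thus $g_{k+1}^Td_k=0$ and $d_k^Ty_k=-g_k^Td_k=\|g_k\|^2$. We use the normalization $p_k=d_k/\|g_k\|^2$ that underlies the convergence proofs in [2, 9]. With

$$\eta_k=\frac{t_k\max\{\theta_k,0\}}{s_k^Ty_k},\qquad r_k=\frac1{1+\eta_k},$$

the method becomes

$$p_{k+1}=r_kp_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=0. \tag{2.1}$$

**Assumption 2.1** *We have $x=(v,z)\in\mathbf R^2$ and $f(x)=h(v)+\varphi(z)$. The functions $h$ and $\varphi$ are continuously differentiable and strictly convex, $h(0)=h'(0)=0$, and $\varphi$ is bounded below. The starting point satisfies $v_0\ne0$ and $\varphi'(z_0)<0$.*

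Write

$$g_k=(u_k,-\varepsilon_k),\qquad q_k=\varepsilon_kp_k=(\omega_k,\zeta_k),\qquad G_k=\zeta_k-\|q_k\|^2,\qquad A_0=|u_0|/\varepsilon_0 .$$

The mean curvatures of $h$ and $\varphi$ on the $k$th step, and their ratio, are

$$\nu_k=\frac{u_{k+1}-u_k}{v_{k+1}-v_k},\qquad \mu_k=\frac{\varepsilon_k-\varepsilon_{k+1}}{z_{k+1}-z_k},\qquad m_k=\frac{\mu_k}{\nu_k}.$$

When $\varepsilon_{k+1}>0$, we also put $e_k=\varepsilon_k/\varepsilon_{k+1}-1$ and $\rho_k=r_k/(1+e_k)$.

**Lemma 2.2** *Let Assumption 2.1 hold and let $\varepsilon_0,\dots,\varepsilon_k>0$. Then $u_k\neq0$, $0<\zeta_k<1$ and $G_k\ge0$, with $G_k>0$ if $k\ge1$. Define*

$$A_{k+1}=\frac{\zeta_k}{1-\zeta_k}A_k,\qquad S_k=A_k+A_{k+1}. \tag{2.2}$$

*The point $x_{k+1}$ exists, and*

$$\zeta_k=\frac{A_{k+1}}{S_k},\qquad |\omega_k|=\frac1{S_k},\qquad G_k=\frac{A_kA_{k+1}-1}{S_k^2}, \tag{2.3}$$

$$u_{k+1}=-\operatorname{sgn}(u_k)\,\varepsilon_{k+1}A_{k+1},\qquad z_{k+1}-z_k=A_{k+1}|v_{k+1}-v_k|, \tag{2.4}$$

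$$\varepsilon_{k+1}(1+m_kA_{k+1}^2)=\varepsilon_k(1-m_kA_kA_{k+1}). \tag{2.5}$$

*If also $\varepsilon_{k+1}>0$, then*

$$e_k=\frac{m_kS_k^2\zeta_k}{1-m_kA_kA_{k+1}},\qquad \zeta_{k+1}=\rho_k\zeta_k+\frac1{1+A_{k+1}^2}, \tag{2.6}$$

$$G_{k+1}=\rho_k^2G_k+\rho_k(1-\rho_k)\zeta_k=\rho_k\zeta_k(1-\zeta_{k+1})(1+A_{k+1}^{-2}). \tag{2.7}$$

**Proof.** We use induction and include the relation $A_k=|u_k|/\varepsilon_k$ in the hypothesis. Initially $\zeta_0=1/(1+A_0^2)$ and $G_0=0$.

By (2.1),

$$u_k\omega_k=-\varepsilon_k(1-\zeta_k).$$

This gives (2.3). Since $\omega_k\ne0$, $h$ is coercive and $\varphi$ is bounded below, the line minimizer exists. It satisfies $u_{k+1}\omega_k=\varepsilon_{k+1}\zeta_k$, and (2.4) follows. Consequently

$$\varepsilon_k-\varepsilon_{k+1}=m_kA_{k+1}|u_{k+1}-u_k|=m_kA_{k+1}(\varepsilon_kA_k+\varepsilon_{k+1}A_{k+1}), \tag{2.8}$$

which is (2.5).

Now let $\varepsilon_{k+1}>0$. Equation (2.5) gives the formula for $e_k$, and $0<\rho_k<1$. The vector

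$$q_{k+1}-\rho_kq_k=-\varepsilon_{k+1}g_{k+1}/\|g_{k+1}\|^2$$

is orthogonal to $q_k$. Its second component and its squared norm both equal $1/(1+A_{k+1}^2)$. This proves (2.6) and

$$G_{k+1}=\rho_k\zeta_k-\rho_k^2\|q_k\|^2 .$$

Substituting $\|q_k\|^2=\zeta_k-G_k=\zeta_k^2(1+A_{k+1}^{-2})$ gives the two forms of (2.7). Hence $G_{k+1}>0$, which implies $0<\zeta_{k+1}<1$. Finally, (2.4) gives $A_{k+1}=|u_{k+1}|/\varepsilon_{k+1}>0$. □

As long as $\varepsilon_k$ stays positive, therefore, $v_k$ alternates in sign and $z_k$ increases. Also $A_kA_{k+1}\ge1$, so $S_k\ge2$ and $g_k^Tg_{k+1}\le0$.

The quantity (1.3) splits as $\theta_k=\theta_k^h+\theta_k^\varphi$. Each part is six times an error of the trapezoidal rule. For $h\in C^3$,

$$\theta_k^h=3\int_{v_k}^{v_{k+1}}(v-v_k)(v_{k+1}-v)h'''(v)\,dv, \tag{2.9}$$

and likewise for $\varphi$. By (2.4), we also have

$$s_k^Ty_k=(v_{k+1}-v_k)^2(\nu_k+\mu_kA_{k+1}^2). \tag{2.10}$$

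## 3. A Lower Bound for Strongly Convex Functions

For $\kappa\ge1$ and $0\le a\le1/2$, consider

$$f(v,z)=h_a(v)+\frac{z^2}{2\kappa},\qquad h_a'(v)=\frac{3v+\sqrt{v^2+a^2}-a}{2},\qquad h_a(0)=0, \tag{3.1}$$

with a starting point in the box

$$-2\le v_0\le-1,\qquad -2\kappa\le z_0\le-\kappa. \tag{3.2}$$

The derivative $h_a'$ is convex and has slopes in $[1,2]$. Hence $f$ is $(1/\kappa)$-strongly convex and has a $2$-Lipschitz gradient. It is real analytic if $a>0$. For $a=0$ it is

$$f(v,z)=\tfrac12v^2+\tfrac12\max\{v,0\}^2+\tfrac1{2\kappa}z^2 .$$

The curvature along any line varies by a factor of at most two. Exact steps therefore satisfy the strong Wolfe conditions with any Armijo constant $\delta\le1/4$.

Fix $0<t_-\le t_+<\infty$. In this section, $c$ and $C$ denote positive constants depending only on $t_-$ and $t_+$. The next two lemmas assume (3.1), (3.2) and $t_k\in[t_-,t_+]$. Note that $1\le\varepsilon_0\le2$, $1/2\le A_0\le4$ and $A_1=1/A_0$.

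**Lemma 3.1** *Let $\varepsilon_0,\dots,\varepsilon_k>0$, $\varepsilon_k\ge2a$ and $S_k^2\le\kappa/2$. Then $\varepsilon_{k+1}\ge\varepsilon_k/2$ and*

$$\frac1{2\kappa}\le e_k\le\frac{2S_k^2\zeta_k}{\kappa}. \tag{3.3}$$

*Moreover, $N_k=1/\rho_k-1$ satisfies*

$$N_k\le C(\zeta_k+1/S_k),\qquad\text{and}\qquad N_k\ge c\,\zeta_k(1-\zeta_k)\ \text{ if $k$ is even}. \tag{3.4}$$

**Proof.** We have $1/(2\kappa)\le m_k\le1/\kappa$, so $m_kA_kA_{k+1}\le1/8$. By (2.5), $\varepsilon_{k+1}>0$. Since $S_k^2\zeta_k\ge A_kA_{k+1}\ge1$, equation (2.6) gives (3.3). In particular $e_k\le\zeta_k<1$, and

$$\eta_k\le N_k\le2\eta_k+\zeta_k .$$

It remains to estimate $\eta_k$. Since $\varphi$ is quadratic, $\theta_k^\varphi=0$. For odd $k$ we have $v_{k+1}<v_k$, so the convexity of $h_a'$ gives $\theta_k\le0$ and $\eta_k=0$.

For even $k$, write $v_k=-X$ and $v_{k+1}=Y$. Then

$$\tfrac12\varepsilon_kA_k\le X\le\varepsilon_kA_k,\qquad \tfrac14\varepsilon_kA_{k+1}\le Y\le\varepsilon_kA_{k+1}. \tag{3.5}$$

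In particular $\max\{X,Y\}\ge a/2$. The number $\theta_k/6$ is the area between the graph of $h_a'$ and its chord over $[-X,Y]$. This region contains the triangle formed by the chord and the origin. Hence

$$\frac{\theta_k}6\ge\frac{XY}4\left(\frac{X}{\sqrt{X^2+a^2}+a}+\frac{Y}{\sqrt{Y^2+a^2}+a}\right)\ge\frac{XY}{20}.$$

For $a=0$ the area equals $XY/2$, and $|h_a'-h_0'|\le a/2$. Therefore

$$\theta_k/6\le XY/2+a(X+Y).$$

By (2.10), $s_k^Ty_k/(X+Y)^2$ lies in $[1,5/2]$. Using (3.5) and $a\le\varepsilon_k/2$, we obtain

$$c\,\zeta_k(1-\zeta_k)\le\eta_k\le C(\zeta_k+1/S_k).$$

This proves (3.4). □

By (3.3), rapid progress requires large values of $A_k$. The next lemma excludes them.

**Lemma 3.2** *There is a constant $B\ge4$, depending only on $t_-$ and $t_+$, with the following property. If $\kappa\ge8B^2$, and if $\varepsilon_k>0$, $\varepsilon_k\ge2a$ and $A_k\le B$ for $0\le k\le n$, then $A_{n+1}\le B$.*

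**Proof.** Since $A_1\le2$, we may assume $n\ge1$. Lemma 3.1 applies for $k<n$ and gives $\rho_k\ge c$. No constant in this proof depends on $B$.

(i) We first show that

$$G_k\ge1/\Lambda\quad(1\le k\le n),\qquad\text{where }\Lambda=C\log B. \tag{3.6}$$

By (2.7) and (3.4), $G_1=\rho_0(1-\rho_0)\zeta_0\ge c$. The first form of (2.7) expresses $G_{k+1}$ as a convex combination of $G_k$ and $\rho_k\zeta_k/(1+\rho_k)$. Thus

$$G_{k+1}\ge\min\{G_k,c\}\qquad\text{if }\zeta_k\ge1/3. \tag{3.7}$$

Now consider a maximal run $i\le k\le j$ in $\{1,\dots,n-1\}$ on which $\zeta_k<1/3$. It begins with $G_i\ge c$. Indeed, either $i=1$, or $\zeta_{i-1}\ge1/3>\zeta_i$ and the second form of (2.7) applies. Along the run, $A_{k+1}\le A_k/2$ and $A_k\ge1$. Hence the run has at most $1+\log_2B$ terms, and $\sum_{k=i}^j1/S_k\le2$.

Write (2.7) as

$$G_{k+1}=\frac{G_k+N_k\zeta_k}{(1+N_k)^2}.$$

If $\zeta_k\ge(2+N_k)G_k$, then $G_{k+1}\ge G_k$. Otherwise $\zeta_k\le CG_k$, while $\zeta_k\ge G_k$ gives $G_{k+1}\ge G_k/(1+N_k)$. In both cases (3.4) yields

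$$\frac1{G_{k+1}}\le\Big(1+\frac C{S_k}\Big)\frac1{G_k}+C .$$

It follows that $1/G_k\le C\log B$ for $i\le k\le j+1$. Together with (3.7), this proves (3.6).

(ii) Suppose that $A_{n+1}>B$. Since $1-\zeta_k\ge G_k$, we have $A_{k+1}\le\Lambda A_k$ for $1\le k\le n$. Put

$$J=\left\lfloor\frac{\log B}{2\log\Lambda}\right\rfloor .$$

From $B<2\Lambda^n$ we get $n>J$. For $n-J\le k<n$ we have $A_{k+1}\ge\sqrt B$, and hence

$$\zeta_{k+1}\le\rho_k\zeta_k+1/B .$$

Also $\zeta_n>1/2$, because $A_{n+1}>A_n$. If $B$ is large, it follows that $\zeta_k\ge1/2-J/B\ge1/3$ throughout this range.

For even $k$ in the range, (3.4) now gives $(1-\rho_k)\zeta_k\ge c(1-\zeta_k)$. For every $k$ in the range, (3.6) gives $1/B\le(\Lambda/B)(1-\zeta_k)$. Therefore

$$1>1-\zeta_n\ge\Lambda^{-1}(1+c)^{\lfloor J/2\rfloor}(1-\Lambda/B)^J .$$

The right-hand side tends to infinity with $B$. This is a contradiction once $B$ is large enough. □

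We can now compare the two methods.

**Theorem 3.3** *For $0<t_-\le t_+<\infty$ there are constants $C$ and $\kappa_0$ such that the following statements hold for (3.1), with exact line searches, for all $\kappa\ge\kappa_0$, all $a\in[0,1/2]$ and all starting points (3.2).*

(1) *The DY method satisfies $\|g_k\|\le C/\kappa$ for some $k\le3$.*

(2) *For every sequence $t_k\in[t_-,t_+]$, the YS method satisfies*

$$\exp(-Ck/\kappa)\le\|g_k\|\le C\exp(-k/(4\kappa))$$

*whenever $\exp(-Ck/\kappa)\ge2a$. If $a=0$, these inequalities hold for every $k$.*

**Proof.** (1) For large $\kappa$, (2.5) and (2.6) give $\varepsilon_1\ge1/2$ and $e_0=O(1/\kappa)$. Since $A_1=1/A_0$ and $r_0=1$,

$$1-\zeta_1=(1-\rho_0)\zeta_0=O(1/\kappa).$$

Thus $|\omega_1|/\zeta_1=1/A_2=O(1/\kappa)$. As $|v_1|\le4$ and $|z_1|\le2\kappa$, the second search line meets $z=0$ at a point with $v=O(1)$. Hence $f(x_2)=O(1)$ and $u_2=O(1)$. By (2.4), $\varepsilon_2=O(|u_2|/\kappa)$, and so $z_2=O(1)$.

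If $u_2=0$, then $g_2=0$. Otherwise

$$d_2=-g_2+\|g_2\|^2p_1=\big(-u_2(1+O(1/\kappa)),\ O(|u_2|)\big).$$

The third search line therefore meets $v=0$ at a point with $z=O(1)$. It follows that $f(x_3)=O(1/\kappa)$, $z_3=O(1)$ and $\varepsilon_3=O(1/\kappa)$. Finally, $g_3^Td_2=0$ gives $u_3=O(1/\kappa)$.

(2) Take $\kappa_0\ge8B^2$. Applying Lemmas 3.2 and 3.1 alternately, we obtain by induction

$$A_k,A_{k+1}\le B,\qquad \exp(-8B^2k/\kappa)\le\varepsilon_k\le2\Big(1+\frac1{2\kappa}\Big)^{-k}$$

as long as $\exp(-8B^2k/\kappa)\ge2a$. Since $\|g_k\|=\varepsilon_k\sqrt{1+A_k^2}$, the assertion follows. □

For example, take $a=10^{-6}$ and the stopping test $\|g_k\|_\infty\le10^{-5}$ used in [9]. For large $\kappa$, the DY method stops within three iterations on this analytic function. The YS method needs at least $c\kappa$ iterations for every choice of weights in $[0.01,100]$.

## 4. Exact Speed in a Smooth Valley

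In Section 3, the relative correction $\eta_k$ did not become small. We now consider fixed smooth problems on which $\eta_k\to0$.

**Assumption 4.1**

(1) *$f(v,z)=h(v)+\varphi(z)$ and $v_0\ne0$.*

(2) *$h\in C^5$, $h''>0$, $h(0)=h'(0)=0$ and $h''(0)=1$.*

(3) *$\varphi\in C^3$ and $\varphi'<0<\varphi''$. As $z\to\infty$, we have $\varphi\to0$ and $\varphi'\varphi'''/(\varphi'')^2\to2\sigma$, where $1/2\le\sigma<1$.*

(4) *Either $t_k\equiv t=0$, or $t_k\ge0$, $\sum|t_{k+1}-t_k|<\infty$ and $t_k\to t>0$.*

Condition (3) holds for the logistic loss $\log(1+\exp(-z))$ with $\sigma=1/2$. It holds for a tail $z^{-\gamma}$, $\gamma>0$, with $\sigma=(\gamma+2)/(2\gamma+2)$. Put $M=|h'''(0)|$. After reflecting $v$ if necessary, we may assume $h'''(0)=M$.

Since $\varphi'<0$, Lemma 2.2 applies for every $k$. Our main tool is the quantity

$$D_k=G_k(1-m_kA_kA_{k+1}),$$

which lies in $(0,1/4]$ for $k\ge1$.

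**Lemma 4.2** *Under Assumption 4.1, for $k\ge1$,*

$$\frac{D_{k+1}}{D_k}=\frac{1+\Gamma_k}{1-\eta_k(R_k-1)}, \tag{4.1}$$

*where*

$$\Gamma_k=\frac{(m_k-m_{k+1})A_{k+1}A_{k+2}}{1-m_kA_{k+1}A_{k+2}},\qquad \frac1{R_k}=\frac{\varepsilon_kS_k}{\varepsilon_{k+1}S_{k+1}}-e_k .$$

*The number $R_k$ and all denominators are positive.*

**Proof.** We omit the index $k$ and write $A'=A_{k+1}$ and $\iota=1/(1+e)$, so that $\rho=r\iota$. By (2.2), (2.6) and (2.7),

$$G_{k+1}A'A_{k+2}=\rho\zeta(1+A'^2)\zeta_{k+1}=\rho\zeta+\rho^2A'^2\|q\|^2 .$$

Hence

$$G_{k+1}(1-mA'A_{k+2})=\rho\zeta(1-m)-\rho^2\|q\|^2(1+mA'^2).$$

Equation (2.5) says that $\iota(1+mA'^2)=1-mAA'=D/G$. From (2.3) we also get

$$\zeta(1-m)=(1+mA'^2)G+(1-mAA')\|q\|^2 .$$

With $Q=\iota\|q\|^2/G$, these relations give

$$G_{k+1}(1-mA'A_{k+2})=rD\,(1+(1-r)Q)>0. \tag{4.2}$$

The left-hand side equals $D_{k+1}/(1+\Gamma)$.

Next,

$$\frac S{S_{k+1}}=\frac{1-\zeta_{k+1}}{\zeta}=\frac{G_{k+1}}{\rho\|q\|^2}=\frac G{\|q\|^2}+1-\rho .$$

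Multiplying by $1+e$ shows that $1/R=1/Q+1-r>0$. Therefore

$$r(1+(1-r)Q)=\frac r{1-(1-r)R}=\frac1{1-\eta(R-1)},$$

and (4.2) becomes (4.1). □

We next show that every trajectory approaches a symmetric zigzag. Put

$$w_k=|u_k|+|u_{k+1}|,\qquad \hat e_k=\frac{e_k}{1+e_k}.$$

Equations (2.3), (2.4) and (2.8) give

$$w_k=\varepsilon_kS_k(1-\hat e_k\zeta_k),\qquad m_kA_{k+1}=\frac{\hat e_k\varepsilon_k}{w_k},\qquad m_kA_kA_{k+1}=\frac{\hat e_k|u_k|}{w_k}. \tag{4.3}$$

**Lemma 4.3** *Under Assumption 4.1,*

$$z_k\to\infty,\qquad w_k\to0,\qquad \zeta_k\to\tfrac12,\qquad S_k\to\infty,\qquad e_k\to0 .$$

**Proof.** Constants may now depend on the trajectory, and all indices are taken large.

(i) *Preliminary estimates.* The points $v_k$ remain in a compact interval, on which $h''$ is bounded above and away from zero. Convexity and $g_{k+1}^Ts_k=0$ give $f(x_k)-f(x_{k+1})\ge cw_k^2$. Thus $\sum w_k^2<\infty$. Since

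$$\varepsilon_k\varepsilon_{k+1}\le|u_ku_{k+1}|, \tag{4.4}$$

we have $\varepsilon_k\to0$ and $z_k\to\infty$. Eventually $\varphi'''<0$, so $\theta_k^\varphi\le0$. By (2.9) and (2.10), $\eta_k=O(w_k)$. Also $\nu_k=1+O(w_k)$.

Regard $\varphi''$ as a function $\mu(\varepsilon)$ of $\varepsilon=-\varphi'$. Then

$$\frac{d\log\mu}{d\log\varepsilon}\to2\sigma\qquad(\varepsilon\to0), \tag{4.5}$$

and $1/\mu_k$ is the mean of $1/\mu$ over $[\varepsilon_{k+1},\varepsilon_k]$. The derivative in (4.5) eventually exceeds $1/2$. Comparing $1/\mu(\varepsilon)$ with $(\varepsilon_{k+1}/\varepsilon)^{1/2}/\mu(\varepsilon_{k+1})$ on two adjacent intervals gives

$$\frac{\mu_{k+1}}{\mu_k}\le\frac{2\sqrt{1-\hat e_k}}{1+\sqrt{1-\hat e_k}}\cdot\frac{1+\sqrt{1-\hat e_{k+1}}}2\le1-\frac{e_k^*}4,$$

where $e_k^*=\max\{\hat e_k,\hat e_{k+1}\}$. Therefore, for some constant $C_1$,

$$\frac{m_{k+1}}{m_k}\le\Big(1-\frac{e_k^*}4\Big)\big(1+C_1(w_k+w_{k+1})\big). \tag{4.6}$$

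(ii) *A lower bound for the growth of $D_k$.* Call $k$ rising if $|u_{k+1}|\ge|u_k|$, and falling otherwise. If $k$ is rising, then $\zeta_k\ge1/2$, and (4.3) gives

$$m_kA_{k+1}A_{k+2}\ge m_kA_{k+1}^2\rho_k\zeta_k=r_k\zeta_k\hat e_k\frac{|u_{k+1}|}{w_k}\ge\frac{\hat e_k}8 .$$

If $k+1$ is falling, then $m_{k+1}A_{k+1}A_{k+2}\ge\hat e_{k+1}/2$.

Suppose that $e_k^*\ge8C_1(w_k+w_{k+1})$. By (4.6), $m_k-m_{k+1}\ge m_ke_k^*/8$. Hence $\Gamma_k\ge0$. Moreover, $\Gamma_k\ge\hat e_k^2/64$ if $k$ is rising, and $\Gamma_k\ge\hat e_{k+1}^2/16$ if $k+1$ is falling.

In the opposite case, $\hat e_k^2+\hat e_{k+1}^2=O(w_k^2+w_{k+1}^2)$. If $\Gamma_k<0$, then $m_k<m_{k+1}$, so $m_kA_{k+1}A_{k+2}\le\hat e_{k+1}$. Thus (4.6) gives $\Gamma_k\ge-C(w_k^2+w_{k+1}^2)$.

By (4.1), $\log(D_{k+1}/D_k)\ge\log(1+\Gamma_k)-\eta_k$. Summing and using $\sum w_k^2<\infty$, we obtain

$$\log\frac{D_j}{D_i}\ge c\sum_{i<k<j}\hat e_k^2-C\sum_{i\le k<j}w_k-o(1) \tag{4.7}$$

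as $i\to\infty$, uniformly in $j>i$.

(iii) *Removal of the second sum.* Equations (2.3), (2.6) and (2.7) give

$$\frac{S_{k-1}}{\rho_{k-1}}+S_k=\frac{A_k}{\rho_{k-1}\zeta_{k-1}}+\frac{A_k}{1-\zeta_k}=\frac{A_k}{G_k}.$$

Multiplying by $\varepsilon_k$ and using (4.3), we find

$$\frac{w_{k-1}}{\rho_{k-1}}+(1+e_k)w_k\ge\frac{(1-\hat e_k)|u_k|}{D_k}.$$

Fix $D^*\in(0,1/4)$. Since $\eta_k\to0$, there is $c_1>0$ such that

$$|u_{k-1}|-2|u_k|+|u_{k+1}|\ge c_1|u_k| \tag{4.8}$$

whenever $D_k\le D^*$ and $\hat e_{k-1},\hat e_k\le c_1$. For every index, the left-hand side is at least $-2|u_k|$. Hence $D_k\le D^*$ implies

$$c_1|u_k|\le|u_{k-1}|-2|u_k|+|u_{k+1}|+C(\hat e_{k-1}^2+\hat e_k^2)|u_k| .$$

Suppose that $D_k\le D^*$ for $i<k<j$. The second differences telescope, and so

$$\sum_{i\le k<j}w_k\le C\Big(\sup_{k\ge i}|u_k|\Big)\Big(1+\sum_{i<k<j}\hat e_k^2\Big).$$

The supremum tends to zero. On such an interval, (4.7) therefore becomes

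$$\log\frac{D_j}{D_i}\ge\frac c2\sum_{i<k<j}\hat e_k^2-o(1). \tag{4.9}$$

(iv) *Conclusion.* Suppose that $D_k\le D^*$ for all large $k$. Then (4.9) gives $\sum\hat e_k^2<\infty$, so $e_k\to0$ and (4.8) eventually always holds. The sequence $|u_k|$ is then convex and tends to zero, so it decreases. Now (4.8) gives $|u_{k-1}|\ge(1+c_1)|u_k|$. By (4.4), $\varepsilon_k$ decays geometrically, which contradicts $e_k\to0$.

Thus $D_i>D^*$ infinitely often. Applying (4.9) from the last such index before $j$ gives $\liminf D_j\ge D^*$. Since $D^*$ was arbitrary,

$$D_k=\big(\zeta_k(1-\zeta_k)-S_k^{-2}\big)\big(1-\hat e_k|u_k|/w_k\big)\to\tfrac14 .$$

Hence $\zeta_k\to1/2$ and $S_k\to\infty$. As $|u_k|/w_k\ge1-\zeta_k$, we also have $e_k\to0$. □

To find the size of $S_k$, we study the iteration as a weakly damped oscillation. Put $b_k=t_kM/2$, $b=tM/2$ and

$$\xi_k=2\zeta_k-1,\qquad P_k=\frac4{S_k^2},\qquad E_k=\frac{\varphi''(z_k)S_k^2}2,\qquad F_k=b\,\varepsilon_kS_k,$$

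$$W_k=\xi_k^2+P_k+\frac{E_k+F_k}2,\qquad \Phi_k=F_k+2E_k-4P_k,\qquad H_k=-\log(4D_k)+b_k|u_k| .$$

The set $\mathcal K=\{k:v_k<0\}$ consists of every second index. From now on, these quantities and $w,\varepsilon,S$ are evaluated at $k$ when the index is omitted.

**Lemma 4.4** *Under Assumption 4.1, we have $W\to0$, $W_{k+1}\sim W$, $S_{k+1}\sim S$, $e_k\sim e_{k+1}\sim E$ and $H\sim W$. Moreover, for $k\in\mathcal K$,*

$$\xi_{k+2}=\xi-\Phi+o(P+E+F),\qquad E_{k+2}=E\,(1+8\xi+O(W)), \tag{4.10}$$

$$H_{k+2}\le H-E(F+2\sigma E)+o(EW)+O(|t_{k+2}-t_k|W). \tag{4.11}$$

**Proof.** By Lemma 4.3 and (4.5), $\varphi''$ changes by a factor $1+O(e_k)$ along the $k$th step. Thus (2.6) and (4.3) give

$$e_k\sim E,\qquad m_kA_kA_{k+1}\sim E/2,\qquad \varepsilon S=w(1+O(E)).$$

Hence $W\to0$. Since $4D_k=(1-\xi^2-P)(1-m_kA_kA_{k+1})$ and $b_k|u_k|=(1+o(1))F/2$, we have $H\sim W$. Because $\sigma<1$, (4.5) implies $\mu(\varepsilon)/\varepsilon^2\to\infty$. Therefore

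$$w^2=o(E),\qquad w=o(\sqrt W). \tag{4.12}$$

We first expand $\eta_k$. We have $|u_{k+1}|-|u_k|=\varepsilon S(\xi+O(E))$, so the midpoint of $v_k$ and $v_{k+1}$ is $O(w\sqrt W)$. Expanding about this midpoint and using the symmetry of the kernel in (2.9), we get

$$\nu_k=1+O(w\sqrt W),\qquad \theta_k^h=\tfrac12(v_{k+1}-v_k)^3\big(M+O(w\sqrt W)\big). \tag{4.13}$$

Formula (2.9) for $\varphi$ gives

$$|\theta_k^\varphi|\le(z_{k+1}-z_k)^2\,|\varphi''(z_{k+1})-\varphi''(z_k)|=O(E^2w^2).$$

Divide by (2.10). The resulting error terms are $O(w^2\sqrt W+wE+E^2)$, which is $o(E\sqrt W)$ by (4.12). Thus

$$\eta_k=\begin{cases}b_k\varepsilon S+o(E\sqrt W)&(k\in\mathcal K),\\ o(E\sqrt W)&(k\notin\mathcal K).\end{cases} \tag{4.14}$$

Equations (2.3) and (2.6) now give

$$\xi_{k+1}-\xi=2P-E-\eta_k+o(P+E+F),\qquad \frac{S_{k+1}}S=\frac{1+\xi}{1-\xi_{k+1}}=1+2\xi+O(W).$$

These relations imply (4.10) and the remaining asymptotic equivalences.

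To prove (4.11), we expand (4.1). By (4.5), $\mu_{k+1}/\mu_k=1-2\sigma E+o(E)$. By (4.12) and (4.13), $\nu_{k+1}/\nu_k=1+o(W)$. Since $m_kA_{k+1}A_{k+2}\sim E/2$,

$$\Gamma_k=\sigma E^2+o(EW),$$

and the same expansion holds for $\Gamma_{k+1}$.

Furthermore,

$$R_k=\frac{\varepsilon_{k+1}S_{k+1}}{\varepsilon S}+E+o(E)=1+O(\sqrt W).$$

For $k\in\mathcal K$, (4.14) therefore gives $\eta_{k+1}(R_{k+1}-1)=o(EW)$ and

$$\begin{aligned}\eta_k(R_k-1)&=b_k(\varepsilon_{k+1}S_{k+1}-\varepsilon S)+EF+o(EW)\\&=b_k(|u_{k+2}|-|u_k|)+EF+o(EW).\end{aligned}$$

The last step uses $w_{k+1}-w_k=|u_{k+2}|-|u_k|$ and the fact that, by (4.3), $\varepsilon_jS_j-w_j\sim\varepsilon SE/2$ for both $j=k$ and $j=k+1$.

Apply (4.1) twice and use $\log(1-x)\le-x$. We obtain

$$\log\frac{D_k}{D_{k+2}}\le-b_k(|u_{k+2}|-|u_k|)-EF-2\sigma E^2+o(EW).$$

Finally, $(b_{k+2}-b_k)|u_{k+2}|$ vanishes if $b=0$ and is $O(|t_{k+2}-t_k|F)$ if $b>0$. This proves (4.11). □

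In the next proof we add a small cross term to the energy $H$. This is a standard device for damped oscillators and in hypocoercivity [8].

**Theorem 4.5** *Let Assumption 4.1 hold and let the line searches be exact. Let $\bar S(z)$ be the positive root of*

$$\tfrac12tM\,|\varphi'(z)|\,\bar S^3+\varphi''(z)\,\bar S^4=16. \tag{4.15}$$

*Then $z_k\to\infty$ and*

$$z_{k+1}-z_k\sim\tfrac12|\varphi'(z_k)|\,\bar S(z_k)^2,\qquad f(x_k)\sim\varphi(z_k).$$

**Proof.** (i) *The minimum of the energy.* For fixed $z$, the function $S\mapsto P+(E+F)/2$ is strictly convex, with derivative $\Phi/(2S)$. Its minimizer is $\bar S$. We denote values at $S=\bar S$, $\xi=0$ by bars. Then

$$4\bar P=\bar F+2\bar E,\qquad \bar W=\bar E+\tfrac34\bar F\le W .$$

Differentiating the minimum value and using (4.5), we get

$$\frac{d\log\bar W}{d\log\varepsilon}=\frac{\bar F/2+(\sigma+o(1))\bar E}{3\bar F/4+\bar E}\ \longrightarrow\ \vartheta:=\begin{cases}\sigma&(b=0),\\ \min\{\sigma,2/3\}&(b>0).\end{cases}$$

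To verify the limit for $b>0$, note that $\mu=\varepsilon^{2\sigma+o(1)}$ and that $\bar S$ has the order of $\min\{\varepsilon^{-1/3},\mu^{-1/4}\}$. Hence $\bar F/\bar E=2b\varepsilon/(\mu\bar S)$ tends to infinity if $\sigma>2/3$ and to zero if $\sigma<2/3$. If $\sigma=2/3$, the limit does not depend on this ratio.

The coefficients of (4.15) change by factors $1+O(E)$ in two steps. Consequently

$$\bar W/\bar W_{k+2}=1+2\vartheta E+o(E),\qquad \bar E_{k+2}=\bar E(1+O(E)). \tag{4.16}$$

(ii) *A Lyapunov function.* For $k\in\mathcal K$, define

$$V_k=\frac{H-\frac\vartheta8(3E+\bar E)\xi}{\bar W},\qquad Z=E\xi^2+(E+\bar E)(P+E+F).$$

Then $V_k\sim W/\bar W$ and $Z\ge EW$. By (4.10) and (4.16), the two-step increment of $(3E+\bar E)\xi$ is

$$24E\xi^2-(3E+\bar E)\Phi+o(Z).$$

By (4.11) and (4.16), there is a summable sequence $a_k\ge0$ such that

$$\bar W\big(V_{k+2}-(1+a_k)V_k\big)\le-E(F+2\sigma E-2\vartheta W)-3\vartheta E\xi^2+\tfrac\vartheta8(3E+\bar E)\Phi+o(Z).$$

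Now

$$F+2\sigma E-2\vartheta W=\tfrac\vartheta2\Phi-2\vartheta\xi^2+\big(1-\tfrac32\vartheta\big)F+2(\sigma-\vartheta)E,$$

and the last two terms are nonnegative. Therefore

$$\bar W\big(V_{k+2}-(1+a_k)V_k\big)\le-\vartheta\Big[E\xi^2+\tfrac18(E-\bar E)\Phi\Big]+o(Z). \tag{4.17}$$

(iii) *Convergence to the minimum.* Put $\chi=S/\bar S$. Then $E=\bar E\chi^2$, $F=\bar F\chi$ and $P=\bar P\chi^{-2}$. The ratio $(F+2E)/(4P)$ is at least $\chi^3$ for $\chi\ge1$ and at most $\chi^3$ for $\chi\le1$. In particular, $(E-\bar E)\Phi\ge0$.

Fix $\lambda\in(0,1/2)$. Call $k\in\mathcal K$ central if $|\chi-1|\le\lambda$ and $\xi^2\le\lambda\bar W$. A noncentral index falls into one of two cases.

* If $|\chi-1|>\lambda$, then $|E-\bar E|\ge c_\lambda(E+\bar E)$ and $|\Phi|\ge c_\lambda(P+E+F)$.
* If $|\chi-1|\le\lambda$ and $\xi^2>\lambda\bar W$, then $Z\le C_\lambda E\xi^2$.

In both cases the bracket in (4.17) is at least a fixed positive multiple of $Z$. Since $Z\ge E\bar W$, every large noncentral index satisfies

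$$V_{k+2}\le(1+a_k)V_k-c_\lambda'E_k \tag{4.18}$$

with $c_\lambda'>0$.

We have $\sum_{k\in\mathcal K}E_k=\infty$, because $\varepsilon_k\to0$ and $e_k\sim e_{k+1}\sim E_k$. As $V_k$ is eventually positive, (4.18) forces infinitely many central indices. At these indices, both $V_k$ and $V_{k+2}$ are at most $\lambda+(1-\lambda)^{-2}+o(1)$. Until the next central index, (4.18) allows growth only by a factor $1+o(1)$. Letting $\lambda\to0$, we conclude that $W/\bar W\to1$ on $\mathcal K$.

From $\chi^2\ge2\chi-1$ we get

$$W-\bar W\ge\bar P\,(\chi^{-2}+2\chi-3),$$

and $\bar P\ge\bar W/3$. Thus $\chi\to1$ on $\mathcal K$. Since $S$ and $\bar S$ change by factors $1+o(1)$ in one step, $S_k\sim\bar S(z_k)$ for all indices.

(iv) By (2.4),

$$z_{k+1}-z_k=A_{k+1}w_k/\nu_k\sim\varepsilon_kS_k^2/2,$$

which is the first assertion. Since $\mu$ is increasing near zero,

$$\varphi(z_k)=\int_0^{\varepsilon_k}\frac{\varepsilon\,d\varepsilon}{\mu(\varepsilon)}\ge\frac{\varepsilon_k^2}{2\mu(\varepsilon_k)}.$$

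Hence $h(v_k)=O(w_k^2)=O(E_k\varphi(z_k))$, which gives the second assertion. □

The proof of Lemma 4.4 also shows that $\theta_k/s_k^Ty_k\to0$. Thus the exact steps eventually satisfy the strong Wolfe conditions with any Armijo constant $\delta<1/2$.

## 5. Comparison of Convergence Rates

The speed in Theorem 4.5 changes by a factor $1+o(1)$ within each step. Summation therefore gives

$$k\sim\int_{z_0}^{z_k}\frac{2\,dz}{|\varphi'(z)|\,\bar S(z)^2}.$$

By (4.15), the integrand is nondecreasing in $t$. Among the weights allowed by Assumption 4.1, the choice $t=0$ is thus asymptotically optimal for every function in the class. For power tails, the loss can be written explicitly.

**Corollary 5.1** *Under the hypotheses of Theorem 4.5, let $\varphi(z)=z^{-\gamma}$ for large $z$, where $\gamma>0$.*

(1) *If $tM=0$ or $\gamma>2$, then*

$$f(x_k)\sim\left(\frac{\gamma+1}{\gamma(\gamma+2)^2\,k^2}\right)^{\gamma/(\gamma+2)}.$$

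(2) *If $tM>0$ and $\gamma<2$, then*

$$f(x_k)\sim\left(\frac{27\,t^2M^2}{128\,\gamma(\gamma+4)^3\,k^3}\right)^{\gamma/(\gamma+4)}.$$

**Proof.** In case (1), the quartic term dominates (4.15). Theorem 4.5 gives

$$z_{k+1}-z_k\sim\frac{2|\varphi'(z_k)|}{\sqrt{\varphi''(z_k)}}=2\sqrt{\frac\gamma{\gamma+1}}\;z_k^{-\gamma/2}.$$

In case (2), the cubic term dominates, and

$$z_{k+1}-z_k\sim\left(\frac{128\gamma}{t^2M^2}\right)^{1/3}z_k^{-(\gamma+1)/3}.$$

The increments of $z_k^{(\gamma+2)/2}$ in the first case, and of $z_k^{(\gamma+4)/3}$ in the second, therefore converge. Summing them and using $f(x_k)\sim z_k^{-\gamma}$ gives the two formulas. □

Table 5.1 shows the case $h(v)=\exp(v)-1-v$, with $\varphi(z)=1/z$ for large $z$.

**Table 5.1:** Asymptotic error for every starting point with $v_0\ne0$

| Method | $f(x_k)-\inf f$ |
|---|---|
| DY | $(2/9)^{1/3}\,k^{-2/3}$ |
| YS with a constant weight $t>0$ | $(27t^2/16000)^{1/5}\,k^{-3/5}$ |
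| YS with $t_k\to1$ monotonically | $(27/16000)^{1/5}\,k^{-3/5}$ |

In case (2) of the corollary, an accuracy that costs the DY method $N$ iterations costs the YS method a number of order $N^{2(\gamma+4)/(3(\gamma+2))}$. This exponent exceeds one and tends to $4/3$ as $\gamma\to0$. The loss occurs although the ratio of (1.2) to the DY formula, evaluated along the same trajectory, tends to one.

## 6. Conclusion

The convergence theorem of [9] cannot be strengthened to say that the corrected method is within a constant factor of the DY method in iteration count. With exact line searches, the ratio can be of order $\kappa$ on an analytic strongly convex function of two variables, for all weights in a fixed compact subinterval of $(0,\infty)$. On a single smooth convex function without a minimizer, every positive constant weight can worsen the exponent of convergence, and so can every monotone sequence $t_k\to1$.

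These results do not say that the DY method is fast on all convex functions, or that the correction is harmful on every problem. They also leave open inexact line searches and unbounded weights, which can imitate restarts.
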